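# A Sharp Computational Threshold for Adaptive Capped Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive capped least squares lets the resistance parameter $\tau$ grow, partly so that the nonconvex program becomes easier to solve. We determine how fast $\tau$ must grow for the program to be solved exactly. For Gaussian designs with $d^3\le n\le d^{O(1)}$, the answer depends on $d\theta^2$, where $\theta$ is $\tau$ times the density of the absolute error at $\tau$. We give an algorithm that is exact on every input and, with high probability, takes time $n^{O(1)}\exp(Cd\theta^2\log^8n)$. Conversely, every exact solver can be used to detect a planted sparse vector in a random subspace of dimension $d\theta^2/\log n$. Under the conjectured hardness of that problem, the threshold for polynomial time is $\tau=\sigma\sqrt{\log d}$ for normal errors and $\tau=d^{1/(2\nu)}$ for $t_\nu$ errors.

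**Keywords**: Average-case complexity, capped least squares, mixed integer programming, optimality certificate, planted sparse vector.

## 1 Introduction

Consider $n$ observations from the linear model
$$y_i=x_i^\top\beta^*+\epsilon_i,\qquad x_i\in\mathbb R^d .$$
The adaptive capped least squares (ACLS) estimator of Sun, Mao and Zhou (2021) is a global minimizer of
$$Q(\beta)=\sum_{i=1}^n\min\{(y_i-x_i^\top\beta)^2,\tau^2\},\tag{1}$$
where the resistance parameter $\tau$ increases with the size of the problem. They show that this estimator combines a high breakdown point with full efficiency. They compute it exactly by mixed integer programming, and they argue from the population loss and from experiments that a growing $\tau$ makes global optimization easier.

Problem (1) is also known as penalized trimmed squares (Zioutas and Avramidis, 2005). Problems of this type are NP-hard in the worst case (Bernholt, 2006). The best guarantees we know for exact methods are of order $n^{d+O(1)}$, such as the branch-and-bound bound of Meng, Gómez and Mazumder (2026), which Xu et al. (2026) extend to other losses. For smooth redescending losses, Mei, Bai and Montanari (2018) and Montanari and Saeed (2026) give conditions under which the empirical landscape is benign. Their results do not cover the kink in (1). Iterated refitting has the same asymptotic expansion as the minimizer of (1) (Johansen and Nielsen, 2013), but need not find it.

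This leaves a basic question: *how large must $\tau$ be for the ACLS estimator to be exactly computable in polynomial time when the dimension grows?* We answer it for exact solvers, meaning algorithms that, like a mixed integer solver, return a global minimizer on every input. Only their running time is judged on random data. For $\mathcal N(0,\sigma^2)$ errors and $\tau=\sigma\sqrt{\kappa\log d}$, our solver takes polynomial time if $\kappa>1$ and time $\exp(d^{1-\kappa+o(1)})$ if $\kappa<1$. In the second case, an unconditional reduction shows that a polynomial-time solver would solve the planted sparse vector problem far inside the regime that Mao and Wein (2021) identify as hard.

Several ingredients are borrowed. Local search with refitting goes back at least to Hawkins (1994). Our isolation lemma adapts the winner-gap argument of Beier and Vöcking (2006), and our fourth-moment certificate is of the kind introduced by Barak et al. (2012). The strategy of proving hardness by quietly planting a better solution follows Bandeira, Kunisky and Wein (2020). Chen and d'Orsi (2022) relate sparse vectors to the difficulty of certifying that a regression design is well spread. That certification is easy in our regime, and the difficulty comes from the observations whose residuals are close to $\pm\tau$.

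Section 2 describes the solver. Section 3 states its running time and the matching hardness result. Section 4 discusses the scope of the results, and the appendix contains the proofs.

**Notation.** We write $L=\log n$ and $\xi=L/\sqrt d$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\triangle$ the symmetric difference. The design matrix is $X$, and $X_T$ consists of its rows in $T$. The positive constants $c,C$ depend only on the constants in the assumptions. Running time counts arithmetic operations on real numbers.

## 2 Methodology

In this section and in the appendix, the responses are rescaled so that $\tau=1$. For a set $S$ of retained observations, let
$$F(S)=\min_\beta\sum_{i\in S}(y_i-x_i^\top\beta)^2+|S^c| .$$
Let $\beta_S$ be a minimizing $\beta$, let $r_j(S)=y_j-x_j^\top\beta_S$, and let $M_S=X_S^\top X_S$. Then $\min F=\min Q$, and a minimizer of either function gives a minimizer of the other. Put $s_j=1$ for $j\notin S$ and $s_j=-1$ for $j\in S$.

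**Definition 1 (Flip Cost).** The flip cost of observation $j$ at $S$ is $c_j(S)=F(S\triangle\{j\})-F(S)$.

Keeping $\beta_S$ fixed shows that $c_j\le s_j(r_j^2-1)$. The flip cost already includes the influence of an observation on its own fit, which is of order $d/n$. The next lemma shows that the costs of several flips add up, apart from the much smaller influence of different observations on one another.

**Lemma 1 (Near Additivity).** *Suppose $M_S$ is invertible. Let $P=XM_S^{-1}X^\top$, and let $A$ be $P$ with its diagonal set to zero. Suppose that $\|P_{TT}\|\le1/2$ and $|r_j(S)|\le2$ for $j\in T$. If weights $w_j\in(0,1]$ satisfy $\|(A_{ij}/\sqrt{w_iw_j})_{i,j\in T}\|\le\lambda\le1/2$, then*
$$\Big|F(S\triangle T)-F(S)-\sum_{j\in T}c_j(S)\Big|\le32\lambda\sum_{j\in T}w_j .$$

The solver finds a set that no single flip improves appreciably. It then certifies that only a short list of joint flips could improve it. Let $c_0=10^{-6}$.

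**Algorithm 1.** The input is the data and a pilot estimate $\tilde\beta$.

1. *Local search.* Start from $S_0=\{i:|y_i-x_i^\top\tilde\beta|\le1\}$. While some $c_j(S_0)<-n^{-2}$, flip $j$. Below, $r_j,c_j,A$ refer to the final $S_0$. Put
$$m_j=\big||r_j|-1\big|,\qquad W_0=\{j:m_j\le1/(2L)\},\qquad N_0(u)=\#\{j\in W_0:c_j\le u\}.$$
2. *Screening.* Check that $X$ has rank $d$ and that $\xi\le1/(2L)\le1/4$. With $z_j=(X^\top X)^{-1/2}x_j$, check that
   - (C1) $F(S_0)\le2c_0n$, and the Gram matrix of the $n$ matrices $z_jz_j^\top-I/n$ has norm at most $3/n$;
   - (C2) $\big\|\sum_{j:m_j\le1/4}z_jz_j^\top/(m_j\vee\xi)\big\|\le1/20$;
   - (C3) $10\xi\,\#\{j:m_j\le\xi\}\max_j\|z_j\|^2\le(2L)^{-2}$.
3. *Weighting.* Find the smallest $\delta\le1$ of the form $2^ln^{-2}$, $l\ge0$, for which the weights $w_j=c_j\vee\delta$ satisfy $\|(A_{ij}/\sqrt{w_iw_j})_{i,j\in W_0}\|\le1/64$.
4. *Enumeration.* Return the best $S_0\triangle T$ among the sets $T\subseteq W_0$ with $\sum_{j\in T}w_j\le4\delta N_0(\delta)$.

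If Step 2 or Step 3 fails, search all subsets instead.

Step 1 makes at most $n^3$ flips. The norm conditions are semidefiniteness tests, so Steps 1–3 take polynomial time. The family in Step 4 is closed under taking subsets, so depth-first search lists it in polynomial time per member.

**Theorem 1 (Exactness).** *Algorithm 1 returns a global minimizer of $F$ on every input.*

## 3 Computational Properties

We return to a general $\tau$. All limits are taken as $n\to\infty$.

**Assumption 1 (Design).** The $x_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and are independent of the errors. Moreover, $d^3\le n\le d^{O(1)}$.

**Assumption 2 (Errors).** The errors are i.i.d., with a law that may depend on $n$, and $\mathbb E\min(\epsilon_i^2/\tau^2,1)\le c_0$. On $[\tau/2,3\tau/2]$, the law of $|\epsilon_i|$ has a density $f$ with $\tau f\le n^{-c}$.

The scaling $n\ge d^3$ is the one used by Sun, Mao and Zhou (2021). Assumption 2 allows asymmetry, heavy tails and a small fixed proportion of gross errors. Define
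$$\theta=\frac1d\vee\sup_{|t-\tau|\le\tau/L}\tau f(t),\qquad k_0=d\theta^2 .$$
The role of $k_0$ can be seen informally. In units of $\tau^2$, small flip costs are spaced about $1/(n\theta)$ apart, so $t$ flips cost at least about $t^2/(n\theta)$. Their interaction can recover about $t\sqrt{dt}/n$. The two quantities balance at $t=k_0$.

**Theorem 2 (Running Time).** *Suppose Assumptions 1 and 2 hold and $\|\Sigma^{1/2}(\tilde\beta-\beta^*)\|=O_{\mathbb P}(\tau\sqrt{d/n})$. With probability tending to one, $F$ has a unique minimizer $\hat S$, the local search ends with $|S_0\triangle\hat S|<k_0L^6$, and Algorithm 1 stops within*
$$n^{O(1)}\exp(Ck_0L^8)$$
*operations.*

Least squares is a valid pilot when $\mathbb E\epsilon_i^2=O(\tau^2)$. In general one can use Huber's convex estimator. Under a Gaussian design it attains this rate whenever a fixed fraction of the errors are at most $\tau$ in size (d'Orsi, Novikov and Steurer, 2021). The anti-concentration and growth conditions in the normality theorem of Sun, Mao and Zhou give $\theta=1/d$. In that case the local search alone finds the exact estimator.

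The lower bound rests on the following testing problem.

**Definition 2 (Planted Sparse Vector).** In $\mathrm{PSV}(k,N,\rho)$ one observes $g_1,\dots,g_N\in\mathbb R^k$. Under the null hypothesis they are i.i.d. $\mathcal N(0,I_k)$. Under the planted hypothesis, a unit vector $u$ is drawn uniformly, and the component of each $g_i$ along $u$ is replaced by
$$(B_iZ_i/\sqrt\rho+Z_i')/\sqrt2 .$$
Here $B_i\sim\mathrm{Bernoulli}(\rho)$ and $Z_i,Z_i'\sim\mathcal N(0,1)$ are independent.

This is Problem 1.6 of Mao and Wein (2021) with Gaussian noise added, so it is at least as hard as theirs. They prove that low-degree polynomial tests fail when $k\rho$ exceeds $\sqrt N$ by a polylogarithmic factor. We need hardness only when $k\rho$ is nearly as large as $N$.

**Conjecture 1.** If $N/k$ and $1/\rho$ are bounded by powers of $\log k$, then no polynomial-time test for $\mathrm{PSV}(k,N,\rho)$ has both error probabilities tending to zero along a sequence $k\to\infty$.

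The *strong form* of the conjecture also excludes time $\exp(k^{1-\varepsilon})$ for every $\varepsilon>0$. It is consistent with the subexponential algorithms of Guruswami, Hsieh and Raghavendra (2024).

**Assumption 3 (Mass at the Cap).** We have $k_0\ge n^c$. On $\{t:||t|-\tau|\le\tau/L\}$, the errors have a positive density $p$ with $|(\log p)'|\le CL/\tau$. The model parameters are available to the test below, and the errors can be sampled in polynomial time.

**Theorem 3 (Hardness).** *Suppose Assumptions 1–3 hold, and let $k=\lfloor k_0/L\rfloor$. There are $N\asymp k\log^7k$ and $\rho\asymp\log^{-11}k$ with the following property. If an exact solver for (1) stops within time $\mathsf t_n$ with probability $\pi_n$, then some randomized test for $\mathrm{PSV}(k,N,\rho)$ runs in time $O(\mathsf t_n)+n^{O(1)}$ and satisfies*
$$\mathbb P_{\rm null}(\text{answer “null”})\ge\pi_n^2-o(1),\qquad \mathbb P_{\rm planted}(\text{answer “null”})=o(1).$$

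Theorem 3 itself uses no conjecture. Together with Theorem 2, it locates the threshold.

**Corollary 1 (Sharp Threshold).** *Suppose Assumption 1 holds and fix $\kappa>0$. Take either $\mathcal N(0,\sigma^2)$ errors with $\tau=\sigma\sqrt{\kappa\log d}$, or $t_\nu$ errors with $\tau=d^{\kappa/(2\nu)}$.*

1. *With a pilot as above and with probability tending to one, Algorithm 1 takes polynomial time if $\kappa>1$, and time at most $\exp(d^{1-\kappa+o(1)})$ if $\kappa<1$.*
2. *Let $\kappa<1$, $\Sigma=I$ and $\beta^*=0$. Under Conjecture 1, no exact solver takes polynomial time with probability tending to one. Under the strong form, the same holds for time $\exp(d^{1-\kappa-\varepsilon})$, for every $\varepsilon>0$.*

Indeed, in both cases Assumption 2 holds and $\theta=d^{-1}\vee d^{-\kappa/2+o(1)}$, and Assumption 3 holds when $\kappa<1$. Near the threshold, roughly $n/\sqrt d$ observations are capped. Tractability therefore begins long before the estimator coincides with least squares.

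## 4 Discussion

A growing resistance parameter does make capped least squares easier to solve exactly, and $d\theta^2$ measures the effect. To first order, the threshold depends on the dimension and the error tails but not on the sample size.

The lower bound concerns solvers that are never wrong. It does not exclude a heuristic that usually finds the optimum without certifying it. Nor does it obstruct estimation, since local search comes within $k_0L^6$ flips of the optimum in both regimes. The results are asymptotic, and we have not optimized $c_0$ or the logarithmic factors. Intercepts, contaminated predictors and smaller sample sizes are not treated.

# Appendix

## S.1 Proofs for Exactness

*Proof of Lemma 1.* Let $D=\operatorname{diag}(s_j)_{j\in T}$. We have $M_S+X_T^\top DX_T\succeq M_S/2$. The normal equations and the Woodbury identity therefore give
$$F(S\triangle T)-F(S)+\sum_Ts_j=\min_v\Big\{v^\top M_Sv+\sum_Ts_j(r_j-x_j^\top v)^2\Big\}=r_T^\top(D+P_{TT})^{-1}r_T .$$
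Let $\Lambda$ be the diagonal part of $D+P_{TT}$, and abbreviate $A_{TT}$ to $A$. Applying the same formula to singletons, we see that the quantity to be bounded is
$$r_T^\top\{(\Lambda+A)^{-1}-\Lambda^{-1}\}r_T=r_T^\top\Lambda^{-1}\{-A+A(\Lambda+A)^{-1}A\}\Lambda^{-1}r_T .$$
Both inverses have norm at most 2. The vector $\operatorname{diag}(\sqrt{w_j})\Lambda^{-1}r_T$ has squared norm at most $16\sum_Tw_j$. Since $w_j\le1$, the display is at most $16(\lambda+2\lambda^2)\sum_Tw_j$ in absolute value. ∎

*Proof of Theorem 1.* Suppose all checks pass. Let $S$ minimize $F$, and put $T=S\triangle S_0$. We first show that $T\subseteq W_0$.

Every vector $a$ in the column space of $X$ has the form $a_j=z_j^\top v$ with $\|v\|=\|a\|$. Testing (C1) against $vv^\top$ gives
$$\sum_ja_j^4\le4\|a\|^4/n.\tag{S.1}$$
Both $S^c$ and $S_0^c$ have size at most $2c_0n$. By the Cauchy–Schwarz inequality, $\sum_{S\cap S_0}a_j^2\ge\frac78\|a\|^2$. In particular, $M_{S_0}\succeq\frac78X^\top X$.

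Now take $a=X(\beta_S-\beta_{S_0})$. Since $\sum_{S\cap S_0}a_j^2\le2F(S)+2F(S_0)$, we have $\|a\|^2\le10c_0n$. The normal equations at $S_0$ give
$$0\ge F(S)-F(S_0)=\sum_{S_0}a_j^2+\sum_Ts_j\{(r_j-a_j)^2-1\}.\tag{S.2}$$
For $j\in T$, optimality of $S$ gives $s_j\{(r_j-a_j)^2-1\}\le0$, while Step 1 gives $s_j(r_j^2-1)\ge-n^{-2}$. Hence either $m_j\le n^{-2}\le\xi$ or $|a_j|\ge m_j$. It follows that
$$|(r_j-a_j)^2-1|\le(m_j+|a_j|)(2+m_j+|a_j|)\le\begin{cases}320a_j^4,&m_j>1/4,\\ 5a_j^2/(m_j\vee\xi)+5\xi\,1(m_j\le\xi),&m_j\le1/4.\end{cases}$$
Inserting this in (S.2), and using (S.1) and (C2), we obtain
$$\tfrac78\|a\|^2\le\tfrac18\|a\|^2+\tfrac14\|a\|^2+5\xi\,\#\{j:m_j\le\xi\}.$$
By (C3), $|a_j|\le\|z_j\|\|a\|\le1/(2L)$ for all $j$. Thus $T\subseteq W_0$.

Condition (C2) and the bound on $M_{S_0}$ also give $\|P_{W_0W_0}\|\le1/2$. On $W_0$ we have $w_j\le1$. Lemma 1 with $\lambda=1/64$ now yields $\sum_Tc_j\le\frac12\sum_Tw_j$. Since $w_j\le c_j+2\delta1(c_j\le\delta)$, we conclude that $\sum_Tw_j\le4\delta N_0(\delta)$. So Step 4 examines $T$. ∎

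## S.2 Properties of the Global Minimizer

From now on Assumptions 1 and 2 hold and $n$ is large. By equivariance we take $\Sigma=I$ and $\beta^*=0$. Define
$$K=k_0L^6,\qquad \Delta=d\theta/n,\qquad \varphi(t)=(\sqrt{dtL}+tL)/n .$$
Since $\theta\le n^{-c}$,
$$t\varphi(t)=o\{t^2/(n\theta L^2)\}\quad\text{uniformly in }t\ge K.\tag{S.3}$$
Put $m_j^*=||\epsilon_j|-1|$, $S^*=\{j:|\epsilon_j|\le1\}$ and $W(u)=\{j:m_j^*\le u\}$. Call $S$ *regular* if $S\triangle S^*\subseteq W(\xi)$ and $F(S)\le Q(0)+dL$.

**Lemma S.1 (Localization).** *The following hold on an event $\Omega$ of probability at least $1-n^{-10}$.*

- *(a) $\|X_TX_T^\top-dI\|\le Cn\varphi(|T|)$ for all $T$.*
- *(b) If $Q(\beta)\le Q(0)+dL$, then $\|\beta\|\le C\sqrt{dL/n}$ and $\max_i|x_i^\top\beta|\le\xi/10$.*
- *(c) $|W(u)|\le4n\theta u$ for $u\in\{\xi,2\xi,1/L\}$.*
- *(d) Uniformly over regular $S$, we have $|S|\ge n/2$ and $\|M_S/|S|-I\|=o(d^{-1/2})$.*

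*Proof.* Part (a) follows from the standard singular value bounds for Gaussian matrices and a union bound over the at most $n^t$ sets of size $t$. Part (c) is a Chernoff bound.

For (d), note that $S^*$ and $W(\xi)$ are independent of $X$, and that $|S^*|\ge0.9n$ by Hoeffding's inequality. The same Gaussian bounds give
$$\|M_S-|S|I\|\le\|M_{S^*}-|S^*|I\|+\|X_{W(\xi)}\|^2+|W(\xi)|\le C(\sqrt{nd}+n\theta\xi)=o(n/\sqrt d).$$

For (b), let $q(r)=\mathbb E\min\{(\epsilon+rZ)^2,1\}$ with $Z\sim\mathcal N(0,1)$, so that $\mathbb EQ(\beta)=nq(\|\beta\|)$. For real $e$ and $a$,
$$\min\{(e+a)^2,1\}-\min\{e^2,1\}\ge(2ea+a^2)1(|e|\le1)-(2+|a|)|a|\,1(||e|-1|\le|a|).$$
Take expectations, separating the cases $|a|\le1/2$ and $|a|>1/2$. This gives $q(r)-q(0)\ge(1-c_0-o(1))r^2-60r^4$. For $r\ge1/20$, Anderson's inequality gives $q(r)\ge\mathbb E\min(Z^2/400,1)\ge1/500$, whereas $q(0)\le c_0$. Hence $q(r)-q(0)\ge c\min(r^2,1)$ for all $r$.

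Consider the largest deviation of $Q(\beta)-Q(0)$ from its mean over $\|\beta\|\le r$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), its $d$-th moment is at most $(Cr\sqrt{nd})^d$. It is therefore at most $Cr\sqrt{nd}$ with probability $1-e^{-d}$. Over all of $\mathbb R^d$, the deviation is at most $C\sqrt{nd}$ with the same probability, because the losses form a bounded VC class of dimension $O(d)$. Applying the first bound at the dyadic radii in $[\sqrt{d/n},2]$ and the second beyond them gives $\|\beta\|\le C\sqrt{dL/n}$. Finally, (a) gives $|x_i^\top\beta|\le Cd\sqrt{L/n}\le\xi/10$. ∎

We record three consequences on $\Omega$. First, $S$ is regular whenever $F(S)\le Q(0)+dL$ and the residuals at some $\beta$ as in (b) satisfy $s_j(r_j^2-1)\ge-n^{-2}$ for all $j$. In particular, every minimizer of $F$ is regular.

Second, every regular $S$ satisfies $|r_j(S)-\epsilon_j|\le\xi/10$ and, by (a) and (d),
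$$\|X_TM_S^{-1}X_T^\top-(d/|S|)I\|\le C\varphi(|T|)\quad\text{for all }T.\tag{S.4}$$
By (c), the value of $d/|S|$ varies by at most $\varphi(1)$ over regular sets.

Third, Lemma 1 with unit weights gives, for regular $S$ and $T\subseteq W(1/L)$,
$$\Big|F(S\triangle T)-F(S)-\sum_Tc_j(S)\Big|\le C|T|\varphi(|T|).\tag{S.5}$$

The next lemma allows unequal caps, which are needed in Section S.4.

**Lemma S.2 (Isolation).** *Let $\alpha_j$, $j\ne i$, be real random variables independent of the data. Put*
$$Q_{-i}(\beta)=\sum_{j\ne i}\min\{(y_j-x_j^\top\beta)^2,\alpha_j\},\qquad G_i=\inf_\beta\{Q_{-i}(\beta)+(y_i-x_i^\top\beta)^2\}-\inf_\beta Q_{-i}(\beta).$$
*Then, for $0<u\le1/(2L)$,*
$$\mathbb P\Big(|G_i-1|\le u,\ \Omega,\ \sum_{j\ne i}|\alpha_j-1|\le dL/3\Big)\le4\theta u .$$

*Proof.* Let $\mathcal E$ be the event that $Q_{-i}(\beta)\le\inf Q_{-i}+2$ implies $|x_i^\top\beta|\le\xi$. This event does not involve $\epsilon_i$. By Lemma S.1(b), it is implied by the last two conditions in the probability.

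Condition on everything except $\epsilon_i$, and assume $\mathcal E$. Restricting the first infimum in $G_i$ to $|x_i^\top\beta|\le\xi$ does not change $\min(G_i,2)$. As a function of $t=\epsilon_i$, the restricted version lies between $(|t|-\xi)_+^2$ and $(|t|+\xi)^2$. It increases in $|t|$ with slope at least 1 on each half-line $|t|\ge3/4$, since each parabola in the infimum does. Thus $|G_i-1|\le u$ confines $\epsilon_i$ to two intervals of length at most $2u$, both within $1/L$ of $\pm1$. ∎

**Lemma S.3 (Flip Costs at the Optimum).** *On an event $\Omega_1\subseteq\Omega$ of probability $1-O(1/L)$, the minimizer $\hat S$ is unique and*
$$\sum_{j\in T}c_j(\hat S)\ge\frac{|T|^2}{2n\theta L^2}\quad\text{for all }T\subseteq W(1/L).$$

*Proof.* Take $\alpha_j=1$. Then $G_i-1$ is the minimum of $F$ over sets containing $i$, less its minimum over sets omitting $i$. Hence $c_i(\hat S)\ge|G_i-1|$.

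Apply Lemma S.2 and Markov's inequality at the $O(L)$ values $u=2^{-l}/(2L)\ge n^{-2}$. With probability $1-O(1/L)$, each of them satisfies $\#\{i:|G_i-1|\le u\}\le n\theta L^2u/2$. At the smallest value this count is zero, which gives uniqueness. The count is therefore at most $n\theta L^2u$ for every $u\le1/(2L)$. Consequently, for $j\le4n\theta/L$, the $j$-th smallest flip cost is at least $j/(n\theta L^2)$. Summing over $j\le|T|$ completes the proof. ∎

## S.3 Proof for the Running Time

*Proof of Theorem 2.* We work on $\Omega_1$ and discard further events of vanishing probability as needed.

**Local search.** Retaining the observations in $S^*$ shows that
$$Q(\tilde\beta)\le Q(0)+2\Big\|\sum_{S^*}\epsilon_ix_i\Big\|\|\tilde\beta\|+\|X\tilde\beta\|^2=Q(0)+O_{\mathbb P}(d).$$
Since $F(S_0)\le Q(\tilde\beta)$, the final $S_0$ is regular. Put $T_0=S_0\triangle\hat S$. Adding (S.5) at $\hat S$ and at $S_0$ gives
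$$\sum_{T_0}c_j(\hat S)\le C|T_0|\varphi(|T_0|)+|T_0|n^{-2}.$$
Lemma S.3 and (S.3) force $|T_0|<K$.

Next, $W_0\subseteq W(1/L)$. Suppose $N_0(u)\ge2K$. Let $V$ consist of the indices counted by $N_0(u)$ that lie outside $T_0$, so that $|V|\ge N_0(u)/2\ge K$. Apply (S.5) to the pairs $(S_0,V)$, $(\hat S,T_0)$ and $(\hat S,T_0\cup V)$. This yields
$$u|V|\ge\sum_Vc_j(S_0)\ge\sum_Vc_j(\hat S)-C|V|\varphi(|V|)\ge\frac{|V|^2}{4n\theta L^2}.$$
Hence $N_0(u)\le\max(2K,8n\theta L^2u)$. In particular,
$$N_0(u)\le8n\theta L^2u\quad\text{for }u\ge\delta_*:=\Delta L^6.\tag{S.6}$$

**Screening.** The matrix $\hat\Sigma=X^\top X/n$ satisfies $\|\hat\Sigma-I\|=o_{\mathbb P}(1)$. Hoeffding's inequality gives $F(S_0)\le Q(0)+dL\le2c_0n$. For a matrix $B$, put $B'=\hat\Sigma^{-1/2}B\hat\Sigma^{-1/2}$. Uniformly in $B$,
$$n^2\sum_j\langle z_jz_j^\top-I/n,B\rangle^2=\sum_j\langle x_jx_j^\top-\hat\Sigma,B'\rangle^2\le\sum_j\langle x_jx_j^\top-I,B'\rangle^2\le(2+o_{\mathbb P}(1))n\|B\|_F^2 .$$
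The last step is the matrix Chernoff bound (Tropp, 2012). Indeed, the vectors $\operatorname{vec}(x_jx_j^\top-I)$, truncated to $\|x_j\|^2\le2d$, have second moment at most $2I$ and squared norm $O(d^2)=o(n/\log d)$. This proves (C1).

The weights in (C2) are at most $\omega_j=2\cdot1(m_j^*\le1/2)/(m_j^*\vee\xi)$. The $\omega_j$ are independent of $X$ and have mean $O(n^{-c}L)$. Conditionally on them, the Gaussian bound $\mathbb E\|\sum\omega_jx_jx_j^\top\|\le C(\sum\omega_j+d\max\omega_j)$ applies. So the norm in (C2) is $O_{\mathbb P}(n^{-c}L+d/(n\xi))=o_{\mathbb P}(1)$.

By Lemma S.1(a,c), the left side of (C3) is $O(d\theta\xi^2)=O(\theta L^2)=o(L^{-2})$.

**Weighting.** Take the grid value $\delta\in[\delta_*,2\delta_*)$. Divide $W_0$ into the $O(L)$ blocks $E_l=\{j:2^l\delta\le w_j<2^{l+1}\delta\}$. By (S.6), $|E_l|\le t_l:=16n\theta L^22^l\delta$. We claim that for $l'\le l$,
$$\|A_{E_{l'}E_l}\|\le C\sqrt{(d+t_{l'}L)\,t_lL}\,/n .$$
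If $l'=l$ or $t_lL\le d$, this follows from (S.4) applied to $E_{l'}\cup E_l$. Otherwise, apply (S.4) to each block and use $\|P_{E_{l'}E_l}\|^2\le\|P_{E_{l'}E_{l'}}\|\,\|P_{E_lE_l}\|$.

After division by the weights, each block has norm at most
$$C\big\{(d/(n\delta)+\theta L^3)\,\theta L^3\big\}^{1/2}\le C(L^{-3/2}+\theta L^3).$$
The norm of the whole matrix is at most $O(L)$ times this bound, and so tends to zero. Step 3 therefore succeeds with some $\delta\le2\delta_*$.

**Enumeration.** The number of sets in Step 4 is at most
$$e^{4N_0(\delta)}\prod_{j\in W_0}(1+e^{-w_j/\delta})\le\exp\Big\{4N_0(2\delta_*)+\sum_{i\ge0}e^{-i}N_0\big(2(i+1)\delta_*\big)\Big\}.$$
By (S.6), the exponent is $O(n\theta L^2\delta_*)=O(k_0L^8)$. ∎

## S.4 Proof for Hardness

The reduction solves a simulated regression problem and then rebuilds some of its discarded observations from the PSV sample. Under the null hypothesis the optimum does not move. Under the planted hypothesis a better fit appears.

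Assumption 3 now holds as well. Write $\hat\beta=\beta_{\hat S}$ and $h=d/|\hat S|$. In this section $r_i$ denotes a residual at $\hat\beta$, and
$$e_i=r_i^2-1-h$$
is its *excess*. For $t\le d/L$ we have $\varphi(t)\le2\Delta\sqrt{tL/k_0}$. Hence
$$\varphi(1)=o(\Delta),\qquad \varphi(k)\le2\Delta,\qquad\varphi(K)\le2\Delta L^{7/2}.\tag{S.7}$$

### S.4.1 Adding Observations

On $\Omega_1$, let $\mathcal S$ be the family of regular sets with $|S\triangle\hat S|\le K$. Define
$$R(v)=\max_{S\in\mathcal S}\{2v^\top(\beta_S-\hat\beta)-F(S)+F(\hat S)\},\qquad\bar R(m)=\mathbb E_\zeta R(2\sqrt m\,\zeta),\quad\zeta\sim\mathcal N(0,I_d).$$
The function $R$ is convex and nonnegative, and $R(0)=0$. Thus $\bar R$ is nondecreasing. The normal equations give
$$\beta_S-\beta_{S'}=M_S^{-1}\sum_{j\in S\triangle S'}\pm r_j(S')x_j.\tag{S.8}$$
By Lemma S.1, it follows that
$$\|\beta_S-\beta_{S'}\|^2\le Cd|S\triangle S'|/n^2\quad\text{for }S,S'\in\mathcal S.\tag{S.9}$$

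**Lemma S.4 (Response of the Optimum).** *For $1\le m\le2K$, we have $\mathbb E\{\bar R(m)1_{\Omega_1}\}\le Cm\Delta$.*

*Proof.* Let $\gamma^2=Cmd/n^2$ with $C$ large, so that $1/n\le\gamma\le d/n$. Let $Z_1,\dots,Z_n$ be independent standard normals. The Sudakov–Fernique inequality states that, of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum (see Chatterjee, 2005). Together with (S.9), it gives
$$\bar R(m)\le\mathbb E_Z\Big[\min_SF(S)-\min_S\Big\{F(S)+\gamma\sum_{j\notin S}Z_j\Big\}\Big],$$
where the minima are over all sets. The right side is nonnegative for all data, so it suffices to bound its mean.

The second minimum is the optimal value when the caps are $1+\gamma Z_j$. Change the caps one at a time. Step $i$ lowers the optimal value by $\min(G_i,1)-\min(G_i,1+\gamma Z_i)$, where $G_i$ is as in Lemma S.2 and is independent of $Z_i$. After we add the centered variable $\gamma Z_i1(G_i>1)$, this difference is at most
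$$\gamma|Z_i|\,1(|G_i-1|\le\gamma|Z_i|).$$
The events $\Omega^c$, $\{\gamma\sum_j|Z_j|>dL/3\}$ and $\{\gamma|Z_i|>1/(2L)\}$ have probability $O(n^{-10})$. Lemma S.2 therefore bounds the expectation by $4\theta\gamma^2+O(\gamma n^{-5})\le5\theta\gamma^2$. Summing over $i$ gives $5n\theta\gamma^2\le Cm\Delta$. ∎

**Lemma S.5 (Insertion).** *On $\Omega_1$, append observations indexed by $\mathcal I$, with $|\mathcal I|\le K$ and covariates $x_i'$. Suppose the enlarged design satisfies Lemma S.1(a). Suppose also that the new observations have $|r_i|\le2$ and $e_i\ge U$, where $\varphi(|\mathcal I|)=o(U)$. If*
$$R\Big(\sum_{i\in\mathcal I'}r_ix_i'\Big)<|\mathcal I'|U/4\quad\text{for every nonempty }\mathcal I'\subseteq\mathcal I,$$
*then $\hat S$ is the unique minimizer for the enlarged data.*

*Proof.* Suppose instead that $S\cup\mathcal I'$ is a minimizer, with fit $\beta$ and $m=|\mathcal I'|\ge1$. Then
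$$\sum_S(y_j-x_j^\top\beta)^2+|S^c|+\sum_{\mathcal I'}\big[\{r_i-x_i'^\top(\beta-\hat\beta)\}^2-1\big]\le F(\hat S).$$
In particular, $F(S)$ and $Q(\beta)$ are at most $Q(0)+K$. By optimality, $S$ is consistent with the residuals at $\beta$, so $S$ is regular.

Put $v=\sum_{\mathcal I'}r_ix_i'$. Drop the terms $\{x_i'^\top(\beta-\hat\beta)\}^2$ and minimize the left side over $\beta$. We obtain
$$2v^\top(\beta_S-\hat\beta)-F(S)+F(\hat S)\ge\sum_{\mathcal I'}(r_i^2-1)-v^\top M_S^{-1}v .$$
Bound (S.4) extends to the rows of the enlarged design, so $v^\top M_S^{-1}v\le\{h+C\varphi(m)\}\sum_{\mathcal I'}r_i^2$. Also, $r_i^2-1-hr_i^2=(1-h)e_i-h^2$ and $h^2\le\varphi(1)$. The right side is therefore at least $mU/4$.

Let $t=|S\triangle\hat S|$. If $t\le K$, this contradicts the hypothesis on $R$. If $t>K\ge m$, then (S.8) and the off-diagonal block of (S.4) give $|v^\top(\beta_S-\hat\beta)|\le Ct\varphi(t)$. By (S.5), Lemma S.3 and (S.3), the left side is then negative, which is again a contradiction. ∎

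Define
$$J=\lfloor\log_2L\rfloor,\qquad U_0=\sqrt J\,\Delta,\qquad U_l=2^lL^4\Delta\quad(1\le l\le J).$$
*Band* $l$ is the set of $i\notin\hat S$ with $U_l<e_i\le2U_l$. We take the bands to be empty if $\hat S$ or $\hat\beta$ is not unique.

**Lemma S.6 (Band Sizes).** *There is $c_1>0$ such that, with probability tending to one, band $l$ has at least $c_1n\theta U_l$ elements for every $0\le l\le J$.*

*Proof.* The preceding lemmas remain valid for sample sizes $n'\in[n,2n]$, with $L,\theta,\xi,K,\Delta$ held at their values for $n$. Fix $l$, and let $Y_{n'}$ be the size of band $l$ for a sample of size $n'$.

Call a sample *good* if it satisfies three conditions:

- $\Omega_1$ holds;
- $\bar R(1)\le U_l/100$;
- appending an independent covariate violates Lemma S.1(a) with conditional probability at most $1/10$.

By Lemmas S.1, S.3 and S.4, a sample fails to be good with probability at most $\eta_l=C(1/L+\Delta/U_l)$.

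Append an independent observation $(x,\epsilon)$ to a good sample. With probability at least $1/2$, the covariate preserves Lemma S.1(a) and satisfies $R(\pm2x)<U_l/4$. For such $x$ we have $|x^\top\hat\beta|\le\xi$. By Assumption 3, $p$ varies by a bounded factor on each of the two windows around $\pm1$. Hence the new excess falls in $(U_l,2U_l]$ with probability at least $c\theta U_l$. In that case, convexity of $R$ and Lemma S.5 show that the optimum is unchanged, and the band gains exactly the new observation.

Exchangeability now gives, for $\mu_l=c_2n\theta U_l$ with some constant $c_2>0$,
$$(j+1)\mathbb P(Y_{n'+1}\le j+1)\ge\mathbb E\{Y_{n'+1}1(Y_{n'+1}\le j+1)\}\ge\mu_l\{\mathbb P(Y_{n'}\le j)-\eta_l\}.$$
If $j+1\le\mu_l/2$, it follows that $\mathbb P(Y_{n'}\le j)\le\frac12\mathbb P(Y_{n'+1}\le j+1)+\eta_l$. Since $\mu_l\gg L$, we may iterate this $\lfloor L\rfloor$ times, obtaining
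$$\mathbb P(Y_n\le\mu_l/4)\le2^{-\lfloor L\rfloor}+2\eta_l .$$
The sum of these bounds over $l$ is $O(J/L+J^{-1/2})=o(1)$. ∎

### S.4.2 The Reduction

*Proof of Theorem 3.* Put $n_0=k$. For $1\le l\le J$, put
$$n_l=\lfloor c_1n\theta U_l\rfloor,\qquad q_l=4^{J-l},\qquad\rho_l=dk/(20nU_l)^2 .$$
Set $\rho=\rho_J$ and $N=\sum_{l\ge1}n_lq_l$. Then $\rho_l=q_l\rho$, $\rho\asymp L^{-11}$, $N\asymp kL^7$ and $\sum_ln_l\le K$. Also $L\asymp\log k$. The test proceeds as follows.

1. Simulate a regression sample $\mathcal Z$ and run the solver for time $\mathsf t_n$ to obtain $\hat S$.
2. Let $\mathcal I_l$ consist of the first $n_l$ indices in band $l$, and put $\mathcal I=\mathcal I_1\cup\dots\cup\mathcal I_J$. Let the columns of $O\in\mathbb R^{d\times k}$ be an orthonormal basis for the span of the $x_j$, $j\in\mathcal I_0$.
3. For each $i\in\mathcal I_l$, $l\ge1$, let $\bar g_i$ be the sum of $q_l$ previously unused PSV vectors, divided by $\sqrt{q_l}$. With independent $\zeta_i\sim\mathcal N(0,I_d)$, replace observation $i$ by
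$$x_i'=O\bar g_i+(I-OO^\top)\zeta_i,\qquad y_i'=r_i+x_i'^\top\hat\beta .$$
Call the resulting sample $\mathcal Z'$.
4. Run the solver on $\mathcal Z'$ for time $\mathsf t_n$. Answer “null” if both runs finish, the bands are large enough, and the same set is returned twice. Otherwise answer “planted”.

In the analysis we define $\mathcal Z'$ from the true minimizer, whether or not the first run finishes. If a band is too small we set $\mathcal Z'=\mathcal Z$. By Lemma S.6, this has probability $o(1)$.

**Under the null, the optimum does not move.** The $x_i'$ are independent standard Gaussian vectors, independent of $\mathcal Z$. Lemma S.4 and Markov's inequality at dyadic $m$ give $\bar R(m)\le mL^3\Delta$ for all $m\le K$, with probability tending to one. By (S.9), $R$ has Lipschitz constant at most $C\sqrt{dK}/n=CL^3\Delta$.

For $|\mathcal I'|=m$, the vector $\sum_{\mathcal I'}r_ix_i'$ is an isotropic Gaussian with coordinate variance at most $4m$. Gaussian concentration gives
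$$R\Big(\sum_{\mathcal I'}r_ix_i'\Big)\le CmL^{7/2}\Delta<mU_1/4$$
outside an event of conditional probability $n^{-2m}$. Take a union bound over $\mathcal I'$. By (S.7) and Lemma S.5, appending the new observations leaves $\hat S$ as the unique minimizer. Deleting the old observations in $\mathcal I$ preserves this, because none of them belongs to $\hat S$.

**Under the null, $\mathcal Z'$ has almost the model law.** Let $\mathcal A$ be the event that the bands are large enough, $|\hat S|\ge n/2$, the two samples have the same unique minimizer, and
$$\sum_{i\in\mathcal I}\big(|x_i^\top\hat\beta|+|x_i'^\top\hat\beta|\big)\le L^{-2}.$$
By Lemma S.1(a,b), this sum is $O(\sqrt{Kd}\sqrt{dL/n})=O(\theta L^{7/2})$ with high probability. Hence $\mathbb P(\mathcal A)\to1$.

On $\mathcal A$ the two samples have the same fit, residuals and bands. Consider the map
$$(x_i,y_i,x_i')\mapsto(x_i',y_i',x_i),\qquad i\in\mathcal I .$$
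It is an involution of $\mathcal A$ that exchanges $\mathcal Z$ and $\mathcal Z'$. For fixed index sets, $\hat\beta$ depends only on coordinates that the map leaves unchanged, so the Jacobian has absolute value one. The map multiplies the joint density by $\prod_{\mathcal I}p(y_i')/p(y_i)$, which is $e^{O(1/L)}$ by Assumption 3. The laws of $\mathcal Z$ and $\mathcal Z'$ are therefore within $o(1)$ in total variation.

Let $\mathcal B$ be the set of inputs on which the solver stops within time $\mathsf t_n$, and let $\psi(\mathcal Z)=\mathbb P(\mathcal Z'\in\mathcal B\mid\mathcal Z)$. This function depends only on the index sets, the unchanged observations and the residuals. Thus $\psi(\mathcal Z')=\psi(\mathcal Z)$ on $\mathcal A$. Consequently,
$$\mathbb P(\mathcal Z,\mathcal Z'\in\mathcal B)=\mathbb E\{1_{\mathcal B}(\mathcal Z)\psi(\mathcal Z)\}=\mathbb E\{1_{\mathcal B}(\mathcal Z')\psi(\mathcal Z)\}+o(1)=\mathbb E\psi(\mathcal Z)^2+o(1)\ge\pi_n^2-o(1).$$
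This proves the first claim.

**Under the planted hypothesis, the optimum moves.** Each statement below holds with probability tending to one. The vector $Ou$ is uniform on the unit sphere of the span of the $x_j$, $j\in\mathcal I_0$. The Gram matrix of these covariates is $d(I+o(1))$ in operator norm. A uniform unit vector in $\mathbb R^k$ has $\ell_1$ norm $(\sqrt{2/\pi}+o_{\mathbb P}(1))\sqrt k$. Hence
$$\sum_{j\in\mathcal I_0}|x_j^\top Ou|\ge\tfrac23\sqrt{dk}.$$
Since $|r_j|\ge1$ on $\mathcal I_0$, we can choose $\bar u=\pm Ou$ and $T\subseteq\mathcal I_0$ so that
$$v_0=\sum_{j\in T}r_jx_j\quad\text{satisfies}\quad\bar u^\top v_0\ge\tfrac13\sqrt{dk}.$$

Condition on $\mathcal Z$ and $u$. Call $i\in\mathcal I_l$, $l\ge1$, a *hit* if
$$r_ix_i'^\top v_0\ge4nU_l=\tfrac15\sqrt{dk/\rho_l}.$$
A hit occurs whenever the following three events occur together:

- exactly one of the $q_l$ Bernoulli variables in $\bar g_i$ is nonzero;
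- its normal multiplier has the favorable sign and size at least one;
- the remaining centered Gaussian part of $r_ix_i'^\top v_0$ is nonnegative.

Thus hits occur independently, with probability at least $c\rho_l$. We have $n_l\rho_l\asymp k\Delta/U_l\ge k/L^5$. By Chebyshev's inequality, every band $l\ge1$ contains at least $ck\Delta/U_l$ hits.

Let $\mathcal I'$ be the set of hits, and put $v_1=\sum_{\mathcal I'}r_ix_i'$. By Lemma S.1(a) and (S.7),
$$\|v_0\|^2\ge|T|(d-Cn\Delta).$$
The hits do not depend on the $\zeta_i$, because $v_0$ lies in the range of $O$. Conditionally on the hits, $\|(I-OO^\top)v_1\|^2$ therefore has law $(\sum_{\mathcal I'}r_i^2)\chi^2_{d-k}$. Since $k+\sqrt{dL}\le2n\Delta$, we obtain
$$\|v_1\|^2\ge|\mathcal I'|(d-2n\Delta).$$

In $\mathcal Z'$, retain $\hat S\cup T\cup\mathcal I'$ and use the coefficient vector $\hat\beta+b$, where $b=(v_0+v_1)/|\hat S|$. At most $K$ observations are added, and their covariates have squared norm at most $2d$. Relative to $\hat S$, the objective changes by at most
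$$b^\top M_{\hat S}b-2b^\top(v_0+v_1)+2Kd\|b\|^2+\sum_{T\cup\mathcal I'}(r_i^2-1).$$
By Lemma S.1(d), this is at most
$$\sum_{T\cup\mathcal I'}(h+e_i)-(1-2d^{-1/2})\frac{\|v_0\|^2+\|v_1\|^2+2v_0^\top v_1}{|\hat S|}.$$
The two squared norms cancel each term $h$, up to an error $C\Delta$ per observation. The cross term subtracts at least $4U_l$ for each hit in band $l$. Such a hit therefore contributes at most $2U_l+C\Delta-4U_l\le-U_l$. The total change is at most
$$k(2U_0+C\Delta)-\sum_{l=1}^JU_l\cdot\frac{ck\Delta}{U_l}=k\Delta\,(2\sqrt J+C-cJ)<0$$
for large $n$. Hence $\hat S$ does not minimize the objective for $\mathcal Z'$. An exact solver cannot return it, and the test answers “planted”. ∎
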